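# Testing entanglement among a fixed number of parties

Claude

*Autonomous unpublished manuscript*

## Abstract

An entanglement property is a set of $n$-party pure states that is closed under local unitaries. For two parties, testing such a property amounts to testing a spectrum, and an optimal measurement is known. For three or more parties, testers have been designed one property at a time.

We determine, up to a polynomial, the copy complexity of every entanglement testing problem on a fixed number of parties. It is polynomially related to the inverse of the gap between the yes- and no-instances in one explicit pseudometric, the *reflection distance*. The polynomial has degree $2^{O(n)}$ and does not depend on the local dimensions.

We also show that testing implies distance estimation. If an entanglement property can be tested at distance $\delta$ with $m$ copies, even with two-sided error, then for fixed $n$ the distance from any pure state to it can be estimated to within $\delta+\varepsilon$ with $\mathrm{poly}(m/\varepsilon)$ copies. One measurement serves all such properties at once. This is an analogue, with polynomial loss, of the Fischer–Newman theorem for graphs. It extends to mixed states under the purified distance, and fails for them under the trace distance.

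The main tools are a regularity lemma and a channel that turns $\mathrm{poly}(\ell/\varepsilon)$ copies of a mixed state of any rank into $\ell$ copies of one normalized Gaussian vector with that covariance, up to error $\varepsilon$.

## 1 Introduction

We study the properties of a quantum state that do not depend on a choice of local bases.

**Definition 1.1 (Entanglement properties).** Let $n\ge2$ and $\mathcal H=\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_n}$. A *state* is a unit vector in $\mathcal H$, and a *local unitary* is a unitary $U_1\otimes\cdots\otimes U_n$. An *entanglement property* is a nonempty set of states that is closed under local unitaries.

Examples include the product states, the matrix product states (MPS) of bond dimension $r$, and the level sets of any entanglement measure. We consider these in the property testing model.

**Definition 1.2 (Distance and testing).** Write
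$$\mathrm D_{\rm tr}(\psi,\phi)=\sqrt{1-|\langle\psi|\phi\rangle|^2},\qquad \mathrm{Dist}_{\mathcal P}(\psi)=\inf_{\phi\in\mathcal P}\mathrm D_{\rm tr}(\psi,\phi).$$
An algorithm *distinguishes $\mathcal Y$ from $\mathcal N$ with $m$ copies* if it accepts $\psi^{\otimes m}$ with probability at least $2/3$ when $\psi\in\mathcal Y$, and at most $1/3$ when $\psi\in\mathcal N$. A property $\mathcal P$ is *$(m,\delta)$-testable* if it can be distinguished from $\{\psi:\mathrm{Dist}_{\mathcal P}(\psi)\ge\delta\}$ with $m$ copies.

For two parties there is a general theory. In their lower bound for MPS testing, Soleimanifar and Wright [SW22] showed that two bipartite states, given in random local bases, can be distinguished optimally by measuring one side. Chen, Wang and Zhang [CWZ24] showed that weak Schur sampling on one side is optimal for every bipartite entanglement property. The tools of spectrum testing [OW15] then apply.

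For three or more parties, spectra no longer determine a state up to local unitaries. Dimension-independent testers are known for product states [HM13], MPS [SW22] and tree tensor network states [LL24]. Their analyses use special features of the property. For instance, the MPS tester relies on its cuts being nested, so that its rank tests commute and the cuts can be truncated in turn.

Two general questions remain. What determines the number of copies needed to test an entanglement property? And does a tester, which need only accept exact members, imply that the distance to the property can be estimated? For dense graphs both questions are answered by regularity lemmas and the cut metric [FK99, FN07, BCLSV08, AFNS09, LS10]. We answer both for entanglement, with polynomial bounds.

Throughout, $n$ should be thought of as fixed, while $d_1,\ldots,d_n$ are arbitrary. We write $c_n$ for a sufficiently large number of size $2^{O(n)}$. We count copies only, and not classical computation.

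### 1.1 The reflection distance

For $S\subseteq[n]$, let $\mathcal H_S$ be the space of the parties in $S$.

**Definition 1.3 (Bias).** For $x\in\mathcal H_S$ and $\emptyset\ne B\subseteq S$, let $\|x\|_B$ be the maximum of $|\langle a\otimes b|x\rangle|$ over unit vectors $a\in\mathcal H_B$ and $b\in\mathcal H_{S\setminus B}$. Set
$$\mathrm{bias}(x)=\max_{\emptyset\ne B\subsetneq S}\|x\|_B,$$
with $\mathrm{bias}(x)=0$ if $|S|=1$.

A unit vector has small bias when all its Schmidt coefficients, across all cuts of $S$, are small.

**Definition 1.4 (Reflection distance).** For a unit vector $x\in\mathcal H_S$, let $R_x=(I-2|x\rangle\langle x|)\otimes I_{[n]\setminus S}$. For a unitary $U$ on $\mathcal H$, let $\mathrm{cost}(U)$ be the infimum of $\sum_j\mathrm{bias}(x_j)$ over all ways of writing $U$ as a product of local unitaries and reflections $R_{x_j}$. The $x_j$ may live on different sets of parties. The *reflection distance* is
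$$\mathrm D_{\rm ref}(\psi,\phi)=\inf_U\big\{\mathrm{cost}(U)+\mathrm D_{\rm tr}(U\psi,\phi)\big\}.$$

Cost is subadditive and invariant under inversion, so $\mathrm D_{\rm ref}$ is a pseudometric. As an example, take three parties of dimension $d^2$. The $d^2$-level GHZ state has bias $1/d$, and so does a triangle of three $d$-level EPR pairs. After a change of phase, one reflection exchanges them, and their reflection distance is at most $2/d$.

Our first result is that this one distance governs every entanglement testing problem.

**Theorem 1.5 (Copy complexity).** Let $\mathcal Y$ and $\mathcal N$ be entanglement properties on $n$ parties, and let
$$\Delta=\inf\{\mathrm D_{\rm ref}(\psi,\phi):\psi\in\mathcal Y,\ \phi\in\mathcal N\}.$$
The least number $m$ of copies with which $\mathcal Y$ can be distinguished from $\mathcal N$ satisfies
$$(3\pi\Delta)^{-1/n}\le m\le(3/\Delta)^{c_n}.$$

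The upper bound holds because tomography in this distance has a dimension-independent cost.

**Theorem 1.6 (Tomography in the reflection distance).** Let $0<\varepsilon\le1/2$. There is a measurement on at most $\varepsilon^{-c_n}$ copies of an unknown $n$-party state $\psi$ that outputs the description of a state $\phi$ such that $\mathrm D_{\rm ref}(\psi,\phi)\le\varepsilon$ with probability at least $1-\varepsilon$.

The output approximates a random sketch of $\psi$, which plays the role of a random induced subgraph in graph testing. Fix an integer $D$. If $d_i>D$, let $G_i$ be the $d_i\times d_i$ matrix whose first $D$ rows have independent complex Gaussian entries of variance $1/D$, and whose other rows are zero. If $d_i\le D$, let $G_i=I$. The *sketch* $\mathrm{Sk}_D(\psi)$ is the normalization of $(G_1\otimes\cdots\otimes G_n)\psi$, with the $G_i$ independent.

**Theorem 1.7 (Sketching).** Let $0<\varepsilon\le1/2$ and $D\ge\lceil(14n/\varepsilon)^2\rceil^{4^{n+1}}$. For every $n$-party state $\psi$, we have $\mathrm D_{\rm ref}(\psi,\mathrm{Sk}_D(\psi))\le\varepsilon$ with probability at least $1-\varepsilon$.

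The proof peels off large Schmidt terms until the state is a sum of pieces of small bias. Peeling of this kind is familiar from regularity lemmas for Gaussian polynomials [Kan12, DS14, Jon26], and Gaussian dimension reduction for polynomials appears in [GKR18]. The additional step here is to turn the decomposition into a cheap unitary that acts on all states at once.

Applying $G_i$ to a copy of $\psi$ by postselection succeeds with probability only about $D/d_i$. We avoid this loss by discarding party $i$ and regenerating it with the following channel.

**Theorem 1.8 (Gaussian sampling).** Let $\ell\ge1$ and $0<\varepsilon\le1/2$. In every dimension there is a channel that, given $O((\ell/\varepsilon)^{51})$ copies of an unknown density matrix $\rho$, outputs a state within trace distance $\varepsilon$ of
$$\mathbf E\left[\big(|g\rangle\langle g|/\|g\|^2\big)^{\otimes\ell}\right].$$
Here $g$ is a centered, circularly symmetric complex Gaussian vector with covariance $\rho$. The implied constant is absolute.

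We have not optimized the exponent. Random purification [TWZ25] and random dimension reduction [LT26] also produce many copies of one random state, but in a dimension governed by the rank of the input. A local dimension reduction is used in [BM26] to test separability in the Frobenius norm. Our sketch may be far smaller than both the rank and the number of output copies, which is what allows it to be learned. The ensemble in Theorem 1.8 is the Scrooge ensemble [JRW94] without its reweighting by $\|g\|^2$.

### 1.2 Testing versus estimation

Classical testers do not in general yield distance estimators [FF06]. Fischer and Newman [FN07] proved that they do for dense graphs. Their transformation has a tower-type loss, which was reduced to doubly exponential in [GKS23]. For quantum states, Bao, Helsen and Nguyen [BHN26] recently estimated the overlap with product states to within $\varepsilon$ using $2^{\widetilde O(\varepsilon^{-5})}$ copies, independently of $n$. Our next result covers all entanglement properties, at the price of a dependence on $n$.

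**Theorem 1.9 (Testing implies estimation).** Let $m\ge1$ and $0<\varepsilon\le1/2$. There is a measurement on at most $(10m^n/\varepsilon)^{c_n}$ copies of an unknown $n$-party state $\psi$ that outputs the description of a state $\phi$ with the following guarantee. With probability at least $1-\varepsilon$,
$$|\mathrm{Dist}_{\mathcal P}(\phi)-\mathrm{Dist}_{\mathcal P}(\psi)|\le\delta+\varepsilon$$
simultaneously for all $\delta>0$ and all $(m,\delta)$-testable entanglement properties $\mathcal P$.

The reflection distance also gives estimators directly, without a tester to start from.

**Corollary 1.10 (Low-rank properties).** Let $r\ge1$ and $0<\varepsilon\le1/2$. With $(2\sqrt r/\varepsilon)^{c_n}$ copies one can estimate $\mathrm{Dist}_{\mathcal P}(\psi)$ to within $\varepsilon$, with probability at least $1-\varepsilon$, simultaneously for all $\mathcal P$ of the following kinds.

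1. The states with Schmidt rank at most $r_B$ across each cut $B$ in an arbitrary family of cuts, where $1\le r_B\le r$. The cuts may cross.
2. Any entanglement property whose members have all single-party marginals of rank at most $r$. Tensor rank at most $r$ is an example.
3. The states of slice rank at most $r$. These are the sums of $r$ vectors, each of which is a product between some single party and the rest.

For mixed states, the answer depends on the metric. The *purified distance* between $\rho$ and $\sigma$ is $\sqrt{1-\|\sqrt\rho\sqrt\sigma\|_1^2}$.

**Theorem 1.11 (Mixed states).** Consider properties of density matrices that are closed under conjugation by local unitaries.

1. Theorem 1.9 holds for them, with $n+1$ in place of $n$ in the number of copies, when all distances are purified distances.
2. For every $d$ there is such a property on $\mathbb C^{2d}\otimes\mathbb C^2$ that is testable at trace distance $\delta$ with $O(1/\delta^2)$ copies, but for which estimating the trace distance to within $1/10$, with probability $2/3$, requires $\Omega(d^{1/4})$ copies.

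We also show that the exponent in Theorem 1.6 must be at least $2n$ when $n\ge3$. Is it linear in $n$? We do not know this, nor whether the exponent in Theorem 1.9 must grow with $n$ when only one property is to be estimated.

Section 2 proves Theorem 1.7. Section 4 proves Theorems 1.8, 1.6 and 1.5, using the facts collected in Section 3. The estimation results are in Section 5, and the lower bounds are in Section 6.

## 2 The reflection distance

We write $\langle y|z\rangle_B$ for the partial inner product of two vectors over $\mathcal H_B$. It is a scalar, vector or matrix, and $\|\cdot\|_2$ denotes its Frobenius norm. The operator norm of $\langle v|v\rangle_B$ is $\|v\|_B^2$.

For orthonormal $u,v\in\mathcal H_S$, let $\mathrm{Ex}(u,v)=R_{(u-v)/\sqrt2}$. This unitary exchanges $u$ and $v$. Since bias is a seminorm,
$$\mathrm{cost}(\mathrm{Ex}(u,v))\le\mathrm{bias}(u)+\mathrm{bias}(v).\tag{1}$$
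If $y\in\mathcal H$ satisfies $\langle u|y\rangle_S=0$, then
$$\mathrm{Ex}(u,v)\,y=y+(u-v)\otimes\langle v|y\rangle_S.\tag{2}$$

### 2.1 Cheap unitaries are hard to detect

An *invariant $m$-copy test* is an operator $0\preceq O\preceq I$ on $\mathcal H^{\otimes m}$ that commutes with $V^{\otimes m}$ for every local unitary $V$. Write $p_O(\phi)=\langle\phi^{\otimes m}|O|\phi^{\otimes m}\rangle$.

An algorithm that distinguishes two entanglement properties can be made invariant by first applying a Haar random local unitary, the same on every copy. By Schur–Weyl duality at each party, an invariant test is a linear combination of *local permutations*. These are the operators in which each party permutes its own $m$ registers.

**Lemma 2.1 (Counting lemma).** Let $O$ be an invariant $m$-copy test, $\phi$ a state, and $x\in\mathcal H_S$ a unit vector. Then
$$|p_O(R_x\phi)-p_O(\phi)|\le\pi m^{|S|}\,\mathrm{bias}(x).$$
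Consequently, for every unitary $U$ and all states $\psi,\phi$,
$$|p_O(U\phi)-p_O(\phi)|\le\pi m^n\,\mathrm{cost}(U),\qquad |p_O(\psi)-p_O(\phi)|\le\pi m^n\,\mathrm D_{\rm ref}(\psi,\phi).$$

*Proof.* Let $X=|x\rangle\langle x|$. For $t\in[m]^S$, let $X_t$ be $X$ acting on the registers obtained by taking party $i$ from copy $t_i$, for each $i\in S$. Conjugation by a local permutation permutes the $X_t$, so $\sum_tX_t$ commutes with $O$. Write this sum as $N_0+N_1$, where $N_0$ contains the terms with $t$ constant.

Let $\Phi_\theta=(e^{i\theta X}\phi)^{\otimes m}=e^{i\theta N_0}\phi^{\otimes m}$. Then
$$\Big|\frac{d}{d\theta}\langle\Phi_\theta|O|\Phi_\theta\rangle\Big|=\big|\langle\Phi_\theta|[O,N_0]|\Phi_\theta\rangle\big|=\big|\langle\Phi_\theta|[O-\tfrac12I,N_1]|\Phi_\theta\rangle\big|\le\|N_1\Phi_\theta\|.$$
Suppose $t$ is not constant, and let $B\subsetneq S$ be a nonempty level set of $t$. The registers indexed by $B$ and by $S\setminus B$ belong to different copies. Their joint state in $\Phi_\theta$ is therefore a product $\sigma\otimes\sigma'$, and
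$$\|X_t\Phi_\theta\|^2=\langle x|\sigma\otimes\sigma'|x\rangle\le\mathrm{bias}(x)^2.$$
Hence $\|N_1\Phi_\theta\|\le m^{|S|}\mathrm{bias}(x)$. Since $e^{i\pi X}=R_x$, integrating over $[0,\pi]$ gives the first claim.

The second claim follows by summing over the factors of $U$. The third then follows from $\mathrm D_{\rm tr}(\psi^{\otimes m},\phi^{\otimes m})\le m\,\mathrm D_{\rm tr}(\psi,\phi)$. ∎

### 2.2 A regularity lemma

For the rest of this section, $1/\beta\ge2$ is an integer and $K=\beta^{-2\cdot4^{n-1}}$. Note that $K\ge\beta^{-8}$ and $K\ge2^{n+1}$.

**Lemma 2.2 (Regularity at one party).** For every state $\chi$ there are $J\le K$ and a sequence
$$r_0=\chi,\qquad r_j=r_{j-1}-v_j\otimes w_j\quad(1\le j\le J)$$
with the following properties.

1. The vector $v_j\otimes w_j$ is a term in a Schmidt decomposition of $r_{j-1}$, where $v_j\in\mathcal H_{S_j}$ is a unit vector and $1\in S_j$. In particular, $\langle v_j|r_j\rangle_{S_j}=0$. (If $S_j=[n]$, then $w_j$ is a scalar.)
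2. $\|r_J\|\le\beta$.
3. There are numbers $\eta_j\ge\mathrm{bias}(v_j)$ with $\sum_j\eta_j\le\beta$. When $|S_j|\ge2$, the number $\eta_j^{-2}$ is an integer at most $K$.

*Proof.* Set $\theta_k=\beta^{4^{n-k}}$, so that $\theta_n=\beta$, $\theta_{k-1}=\theta_k^4$ and $K=\theta_1^{-2}$.

As long as $\|r_{j-1}\|\ge\beta$, choose an inclusion-minimal set $S_j\ni1$ with $\|r_{j-1}\|_{S_j}\ge\theta_{|S_j|}$. One exists because $[n]$ qualifies. Let $v_j\otimes w_j$ be the largest Schmidt term of $r_{j-1}$ across $S_j$. Removing it lowers the squared norm by $\|w_j\|^2\ge\theta_{|S_j|}^2$. Thus $\sum_j\theta_{|S_j|}^2\le1$, and the process stops after at most $K$ steps.

Let $k=|S_j|$ and $\eta_j=\theta_k^3$. Every cut of $S_j$ has a side $B\subsetneq S_j$ that contains $1$. Contracting $r_{j-1}$ with $w_j/\|w_j\|$ gives $\|w_j\|v_j$, so the minimality of $S_j$ yields
$$\|v_j\|_B\le\frac{\|r_{j-1}\|_B}{\|w_j\|}\le\frac{\theta_{k-1}}{\theta_k}=\eta_j.$$
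Finally, $\sum_j\eta_j\le\beta\sum_j\theta_{|S_j|}^2\le\beta$, and $\eta_j^{-2}\le\theta_2^{-6}\le K$ when $k\ge2$. ∎

### 2.3 A state is close to its sketch

We use one standard property of Gaussian matrices.

**Lemma 2.3.** Let $\Gamma$ act on party 1 and have $D'$ nonzero rows, with independent complex Gaussian entries of variance $1/D'$. If $1\in B$, then for any fixed vectors $y,z$ whose parties include $B$,
$$\mathbf E\,\big\|\langle\Gamma y|\Gamma z\rangle_B-\langle y|z\rangle_B\big\|_2^2\le\|y\|^2\|z\|^2/D'.$$

*Proof.* First let $y,z\in\mathcal H_B$, and put $A=\mathrm{Tr}_{B\setminus\{1\}}|z\rangle\langle y|$. Then $\langle\Gamma y|\Gamma z\rangle=\mathrm{Tr}(\Gamma^\dagger\Gamma A)$ has mean $\mathrm{Tr}A$ and variance $\|A\|_2^2/D'$. Also $\|A\|_2\le\|A\|_1\le\|y\|\|z\|$. The general case follows by summing over the entries of the partial inner product. ∎

**Proposition 2.4 (Sketching one party).** Suppose $d_1>D\ge K^7$, and let $G=G_1$. For every state $\psi$, with probability at least $1-4\sqrt\beta$,
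$$\mathrm D_{\rm ref}\big(\psi,\,G\psi/\|G\psi\|\big)\le14\sqrt\beta.$$

*Proof.* We use cheap unitaries to move both states close to the same vector.

*Step 1: making room.* Let $F\subseteq\mathbb C^{d_1}$ be spanned by the first $K^2$ basis vectors. Choose a unitary $V$ on party 1 that sends the $K^2$ lightest eigenvectors of that party's marginal into $F$. Then $V\psi$ has weight at most $K^2/d_1\le\beta^2$ on $F$. Let $\chi$ be its normalized projection onto $F^\perp$, so that $\|V\psi-\chi\|\le\sqrt2\beta$.

Let $D'=D-K^2\ge D/2$, and let $\Gamma$ be $\sqrt{D/D'}\,GV^\dagger$ with its first $K^2$ rows set to zero. Then $\Gamma$ is as in Lemma 2.3, and its range lies in $F^\perp$. Moreover,
$$\mathbf E\|G\psi-GV^\dagger\chi\|^2\le2\beta^2,\qquad \mathbf E\|(GV^\dagger-\Gamma)\chi\|^2=\frac{K^2}D+\Big(1-\sqrt{D'/D}\Big)^2\le2\beta^2.$$
By Markov's inequality, except with probability $3\sqrt\beta$,
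$$\|G\psi-\Gamma\chi\|\le\sqrt\beta.\tag{3}$$

*Step 2: moving $\chi$.* Apply Lemma 2.2 to $\chi$. The result does not depend on $G$. All the vectors $r_j$ and $v_j$ are supported on $F^\perp$ at party 1.

Put $q_j=\eta_j^{-2}$ if $|S_j|\ge2$, and $q_j=1$ otherwise. Every party in $S_j$ has dimension at least $q_j$, because $v_j$ is a unit vector of bias at most $\eta_j$. Define GHZ states
$$u_j=\frac1{\sqrt{q_j}}\sum_{a=1}^{q_j}|(j-1)K+a\rangle\otimes|a\rangle\otimes\cdots\otimes|a\rangle\in\mathcal H_{S_j},$$
where the first factor belongs to party 1. They satisfy $\mathrm{bias}(u_j)\le\eta_j$. Their supports at party 1 are mutually orthogonal subspaces of $F$.

Let $W_j=\mathrm{Ex}(u_j,v_j)$ and $W=W_J\cdots W_1$. By (2), $W_j$ fixes $u_i\otimes w_i$ for $i<j$, and it sends $r_{j-1}$ to $u_j\otimes w_j+r_j$. Together with (1), this gives
$$W\chi=\sum_ju_j\otimes w_j+r_J,\qquad\mathrm{cost}(W)\le2\beta.\tag{4}$$

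*Step 3: moving $\Gamma\chi$.* Let $\gamma=(\beta/K)^2$, and consider the partial inner products
$$\langle v_j|v_j\rangle_B\quad(1\in B\subseteq S_j),\qquad\langle v_j|r_j\rangle_{S_j},\qquad\langle r_J|r_J\rangle.$$
There are at most $2^nK$ of them. By Lemma 2.3, applying $\Gamma$ changes each by at most $\gamma$ in Frobenius norm, except with total probability
$$\frac{2^nK}{\gamma^2D'}\le\frac{2^{n+1}}{\beta^4K^2}\le\beta.$$
Assume that all the changes are at most $\gamma$, and set $v_j'=\Gamma v_j/\|\Gamma v_j\|$. Then
$$\big|\|\Gamma v_j\|-1\big|\le\gamma,\qquad\|\langle v'_j|\Gamma r_j\rangle_{S_j}\|\le\sqrt2\gamma,\qquad\|\Gamma r_J\|\le2\beta,$$
and
$$\mathrm{bias}(v_j')\le\sqrt{(\eta_j^2+\gamma)/(1-\gamma)}\le2(\eta_j+\beta/K).$$

Let $W_j'=\mathrm{Ex}(u_j,v_j')$ and $W'=W_J'\cdots W_1'$. By (1), $\mathrm{cost}(W')\le5\beta$. Put $z_j=\sum_{i\le j}u_i\otimes w_i+\Gamma r_j$, so that $z_0=\Gamma\chi$. By (2),
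$$W_j'z_{j-1}-z_j=(\|\Gamma v_j\|-1)\,u_j\otimes w_j+(u_j-v_j')\otimes\langle v_j'|\Gamma r_j\rangle_{S_j}.$$
This has norm at most $3\gamma$. Hence $\|W'\Gamma\chi-z_J\|\le3K\gamma\le\beta$. Comparing with (4),
$$\|W\chi-W'\Gamma\chi\|\le\beta+\|r_J\|+\|\Gamma r_J\|\le4\beta.\tag{5}$$

*Step 4: combining the moves.* The unitary $U=W'^\dagger WV$ has cost at most $7\beta$. By (3) and (5),
$$\|U\psi-G\psi\|\le\sqrt2\beta+4\beta+\sqrt\beta\le7\sqrt\beta.$$
The trace distance between $U\psi$ and $G\psi/\|G\psi\|$ is the distance from $U\psi$ to the line through $G\psi$, so it is also at most $7\sqrt\beta$. The total failure probability is at most $3\sqrt\beta+\beta\le4\sqrt\beta$. ∎

*Proof of Theorem 1.7.* Take $1/\beta=\lceil(14n/\varepsilon)^2\rceil$, so that $D\ge K^7$. Sketch the parties with $d_i>D$ one at a time. At each step apply Proposition 2.4 to the current state, with party $i$ in the role of party 1. The distances sum to at most $14n\sqrt\beta\le\varepsilon$, and the failure probabilities sum to at most $4n\sqrt\beta\le\varepsilon$. ∎

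## 3 Preliminaries for tomography

We use two known algorithms.

**Fact 3.1 (Density matrix exponentiation [LMR14, KLLOY17]).** Given $O(1/\xi)$ copies of an unknown density matrix $\sigma$, one can implement $e^{-i\sigma}$ to error $\xi$ in the diamond norm. The constant does not depend on the dimension.

Taking $\sigma=|1\rangle\langle1|\otimes\rho$ gives a controlled $e^{-i\rho}$.

**Fact 3.2 (Pure state tomography [Hay98]).** There is a measurement on $\ell$ copies of a state $\psi\in\mathbb C^N$ whose output $\phi$ satisfies $\mathbf E\,\mathrm D_{\rm tr}(\psi,\phi)^2\le N/\ell$.

Let $P_k$ be the projector onto the symmetric subspace of $(\mathbb C^d)^{\otimes k}$. An orthonormal basis $e_1,\ldots,e_d$ gives this subspace an orthonormal *occupation basis* $|\nu\rangle$, indexed by $\nu\in\mathbb Z_{\ge0}^d$ with $|\nu|:=\sum_j\nu_j=k$. Writing $1_j$ for the $j$-th unit vector in $\mathbb Z^d$, we have
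$$P_{k+1}\big(|\nu\rangle\otimes e_j\big)=\sqrt{\frac{\nu_j+1}{k+1}}\;|\nu+1_j\rangle.\tag{6}$$

**Lemma 3.3 (Gaussian vectors and geometric occupations).** Let $\rho=\sum_j\lambda_j|e_j\rangle\langle e_j|$ be a density matrix, and let $L>0$. Sample a Gaussian vector $g$ with covariance $\rho$, sample $N\sim\mathrm{Poisson}(L\|g\|^2)$, and prepare $N$ copies of $g/\|g\|$. The resulting mixed state is
$$\tau=\sum_\nu\prod_j\frac{(L\lambda_j)^{\nu_j}}{(1+L\lambda_j)^{\nu_j+1}}\;|\nu\rangle\langle\nu|.$$
Moreover, $\mathbf EN=L$ and $\Pr[N<\ell]\le4\ell/L$ for every integer $\ell\ge1$.

*Proof.* The coordinates $g_j$ have independent uniform phases, so the off-diagonal entries in the occupation basis average to zero. Given $g$, the diagonal entries are the law of independent Poisson variables with means $L|g_j|^2$. These means are independent exponential variables with expectations $L\lambda_j$, and averaging over them gives $\tau$.

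Clearly $\mathbf EN=L$. For $z=1-1/(2\ell)$ we have $z^\ell\ge1/2$, and so
$$\Pr[N<\ell]\le2\,\mathbf Ez^N=2\prod_j\Big(1+\frac{L\lambda_j}{2\ell}\Big)^{-1}\le\frac{4\ell}L.\qquad∎$$

## 4 An algorithm for tomography in the reflection distance

### 4.1 Sampling a Gaussian state

We build $\tau$ one register at a time. By (6), a new register in state $e_j$ joins a symmetric collection at a rate proportional to $\nu_j+1$. This is the birth process of stimulated emission [STT57], and it amplifies large eigenvalues exponentially. To compensate, we first filter the input so that its eigenvalues become logarithms.

For $L\ge1$, define
$$f(\lambda)=\frac{\ln(1+L\lambda)}{L\lambda}=\int_0^1\frac{dt}{1+tL\lambda}.$$
On $[0,1]$ this function is $L$-Lipschitz and takes values in $(0,1]$. Let
$$\alpha=\rho f(\rho)\oplus\big(1-\mathrm{Tr}\,\rho f(\rho)\big)|\bot\rangle\langle\bot|,$$
where $\bot$ is a flag meaning that the register is empty.

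**Lemma 4.1 (Filtering).** For $0<\zeta<1$, one can prepare $\alpha$ to within trace distance $\zeta$ from $O(L^4/\zeta^5)$ copies of $\rho$.

*Proof.* First suppose that a controlled $e^{-i\rho}$ is available exactly. On an eigenvector of $\rho$ with eigenvalue $\lambda$, a Hadamard test returns a sign with mean $\sin\lambda$ and leaves the vector unchanged.

Run $s$ such tests on one copy of $\rho$. Clip the average outcome to $[0,\sin1]$, and let $\tilde\lambda$ be its arcsine. On each eigenvector, $\mathbf E|\tilde\lambda-\lambda|\le2/\sqrt s$. Keep the copy with probability $f(\tilde\lambda)$, and otherwise output $\bot$. The result is within $2L/\sqrt s$ of $\alpha$.

Take $s=\lceil(4L/\zeta)^2\rceil$, and implement each controlled unitary to error $\zeta/(2s)$ by Fact 3.1. This uses $O(s^2/\zeta)$ copies. ∎

**Definition 4.2 (The Gaussian sampler).** Set
$$L=\lceil16\ell/\varepsilon\rceil,\qquad N_*=\lceil4L/\varepsilon\rceil,\qquad T=\lceil20L^2N_*^2/\varepsilon\rceil,\qquad h=L/T.$$
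The sampler holds $k$ registers, initially none. It repeats the following round $T$ times.

1. Prepare $\alpha$ to within trace distance $\zeta=\varepsilon/(4T)$, and measure the flag. If the new register is empty or $k=N_*$, discard it and end the round.
2. On the $k$ held registers and the new one, perform the measurement with Kraus operators
$$A=\sqrt{h(k+1)}\,P_{k+1},\qquad A'=I-\Big(1-\sqrt{1-h(k+1)}\Big)P_{k+1}.$$
Keep the new register on outcome $A$, and discard it on outcome $A'$.

At the end, the sampler outputs $\ell$ of its registers if $k\ge\ell$, and an arbitrary state otherwise.

The measurement in step 2 is valid because $hN_*\le1$. The sampler does not use any knowledge of $\rho$.

*Proof of Theorem 1.8.* Replacing every prepared state by $\alpha$ changes the output by at most $T\zeta=\varepsilon/4$. We analyze the sampler after this replacement, in the occupation basis given by the eigenvectors of $\rho$.

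*Step 1: the sampler runs a classical Markov chain.* Suppose it holds $|\nu\rangle$ with $|\nu|=k<N_*$. The new register is $e_j$ with probability $\lambda_jf(\lambda_j)=b_j/L$, where $b_j=\ln(1+L\lambda_j)$. By (6), outcome $A$ then has probability $h(\nu_j+1)$ and leaves $|\nu+1_j\rangle$.

For the other outcome, expanding $|\nu+1_j\rangle$ along its last register gives
$$A'\big(|\nu\rangle\otimes e_j\big)=\sum_la_l\,|\nu+1_j-1_l\rangle\otimes e_l,\qquad\sum_{l\ne j}|a_l|^2\le\|I-A'\|^2\le(hN_*)^2.$$
Discarding the last register leaves a mixture of occupation basis states.

Thus a round moves from $\nu$ to $\nu+1_j$ with probability $p_j=(\nu_j+1)b_j/T$. It makes some other move with probability at most $(hN_*)^2$, and otherwise stays at $\nu$.

*Step 2: comparison with a birth process.* Let $Y(t)$ be the continuous-time process that starts at $0$ and jumps from $\nu$ to $\nu+1_j$ at rate $(\nu_j+1)b_j$. The coordinates $Y_j+1$ are independent Yule processes, so
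$$\Pr[Y(1)=\nu]=\prod_je^{-b_j}(1-e^{-b_j})^{\nu_j}.$$
This is exactly the distribution in Lemma 3.3.

Since $b_j\le L\lambda_j$, the total rate at $\nu$ is at most $L(|\nu|+1)$. This is at most $2LN_*$ when $|\nu|\le N_*$. Put $p=2hN_*$, and run $Y$ for time $1/T$ from a state with $|\nu|<N_*$. It stays at $\nu$ with probability at least $1-\sum_jp_j$, and it ends at $\nu+1_j$ with probability at least $p_je^{-p}\ge p_j(1-p)$. As $\sum_jp_j\le p$, this transition differs from one round of the sampler by at most
$$p^2+(hN_*)^2=5(hN_*)^2$$
in total variation distance.

Couple the two chains round by round. Since $|Y(t)|$ is nondecreasing, the coupling fails with probability at most
$$5T(hN_*)^2+\Pr\big[|Y(1)|\ge N_*\big]\le\frac{5L^2N_*^2}T+\frac L{N_*}\le\frac\varepsilon2.$$
So the final held state is within $\varepsilon/2$ of $\tau$.

*Step 3: the output.* By Lemma 3.3, applying the output rule to $\tau$ gives the desired state up to error $4\ell/L\le\varepsilon/4$. The three errors sum to at most $\varepsilon$. The number of copies is $O(TL^4/\zeta^5)=O(\ell^{28}/\varepsilon^{51})$. ∎

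### 4.2 Learning the sketch

*Proof of Theorem 1.6.* Let $D$ be the least dimension allowed by Theorem 1.7 at accuracy $\varepsilon/3$. If $d_i>D$, then for any state $\chi$ the vector $G_i\chi$ is a centered, circularly symmetric Gaussian vector with covariance
$$\frac{I_D}D\otimes\mathrm{Tr}_i|\chi\rangle\langle\chi|.\tag{7}$$
A copy of this density matrix is obtained from a copy of $\chi$ by replacing party $i$ with a maximally mixed state. By Theorem 1.8, we can therefore turn $O((3n\ell/\varepsilon)^{51})$ copies of $\chi$ into $\ell$ copies of $G_i\chi/\|G_i\chi\|$, for one random $G_i$, up to error $\varepsilon/(3n)$.

Compose these channels over all parties with $d_i>D$. By linearity, each guarantee also holds for a mixture of tensor powers. The final state is thus within $\varepsilon/3$ of $\ell$ copies of one random $\mathrm{Sk}_D(\psi)$. The sketch lies in a known space of dimension at most $D^n$. Take the final number of copies to be $\ell=\lceil27D^n/\varepsilon^3\rceil$, and apply Fact 3.2 to obtain $\phi$.

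If the copies of the sketch were exact, then each of
$$\mathrm D_{\rm ref}(\psi,\mathrm{Sk}_D(\psi))\le\varepsilon/3\qquad\text{and}\qquad\mathrm D_{\rm tr}(\mathrm{Sk}_D(\psi),\phi)\le\varepsilon/3$$
would fail with probability at most $\varepsilon/3$. Hence the actual algorithm achieves $\mathrm D_{\rm ref}(\psi,\phi)\le\varepsilon$ except with probability $\varepsilon$.

We have $\ell=\varepsilon^{-2^{O(n)}}$, and the polynomial overhead is applied at most $n$ times. The total is $\varepsilon^{-2^{O(n)}}$ copies. ∎

*Proof of Theorem 1.5.* If an invariant $m$-copy test distinguishes $\mathcal Y$ from $\mathcal N$, then Lemma 2.1 gives $1/3\le\pi m^n\Delta$. This is the lower bound.

For the upper bound, assume $\Delta>0$ and apply Theorem 1.6 with $\varepsilon=\Delta/3\le1/3$. Accept if $\phi$ is within reflection distance $\Delta/3$ of $\mathcal Y$. By the triangle inequality, the answer is correct whenever the tomography succeeds. ∎

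## 5 Estimating the distance to a property

A cheap unitary is hard to detect on every state. In particular, it is hard to detect on the member of $\mathcal P$ closest to $\psi$, of which we have no copies. This is what lets a tester control distances.

*Proof of Theorem 1.9.* Apply Theorem 1.6 with accuracy $\varepsilon/(10m^n)$. When it succeeds, there is a unitary $U$ with
$$\mathrm{cost}(U)+\mathrm D_{\rm tr}(U\psi,\phi)\le\frac{\varepsilon}{5m^n}.$$

Let $\mathcal P$ be $(m,\delta)$-testable with invariant test $O$, and let $\chi\in\mathcal P$. By Lemma 2.1,
$$p_O(U\chi)\ge\frac23-\frac{\pi\varepsilon}5>\frac13.$$
Soundness of the test forces $\mathrm{Dist}_{\mathcal P}(U\chi)<\delta$. Therefore
$$\mathrm{Dist}_{\mathcal P}(U\psi)\le\mathrm D_{\rm tr}(U\psi,U\chi)+\delta=\mathrm D_{\rm tr}(\psi,\chi)+\delta.$$
Taking the infimum over $\chi$ gives $\mathrm{Dist}_{\mathcal P}(U\psi)\le\mathrm{Dist}_{\mathcal P}(\psi)+\delta$. The same argument with $U^\dagger$ gives $\mathrm{Dist}_{\mathcal P}(\psi)\le\mathrm{Dist}_{\mathcal P}(U\psi)+\delta$.

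Replacing $U\psi$ by $\phi$ changes the distance by at most $\varepsilon$. Neither $\phi$ nor $U$ depends on $\mathcal P$ or $\delta$, so the bound holds for all of them at once. ∎

*Proof of Corollary 1.10.* We claim that in each case
$$\mathrm{Dist}_{\mathcal P}(R_x\chi)\le2\sqrt r\,\mathrm{bias}(x)\tag{8}$$
for every $\chi\in\mathcal P$, every $S$ and every unit vector $x\in\mathcal H_S$.

Given (8), the triangle inequality argument above shows that $R_x$ changes the distance from any state to $\mathcal P$ by at most $2\sqrt r\,\mathrm{bias}(x)$. So $\mathrm{Dist}_{\mathcal P}$ is $2\sqrt r$-Lipschitz in $\mathrm D_{\rm ref}$, and the corollary follows from Theorem 1.6. In proving (8) we may assume $|S|\ge2$, since otherwise $R_x$ is a local unitary.

*Cases 1 and 2.* Suppose that $\chi=\sum_{a\le r}s_a\,y_a\otimes z_a$ is a Schmidt decomposition across a cut that splits $S$. The marginal of $y_a\otimes z_a$ on $S$ is a product across a cut of $S$, so $\|\langle x|y_a\otimes z_a\rangle_S\|\le\mathrm{bias}(x)$. Since $\sum_as_a\le\sqrt r$,
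$$\|R_x\chi-\chi\|=2\|\langle x|\chi\rangle_S\|\le2\sqrt r\,\mathrm{bias}(x).$$
In case 2, any single party of $S$ provides such a cut. In case 1, either some cut of the family splits $S$, or $R_x$ acts within one side of every cut and so preserves $\mathcal P$.

*Case 3.* A state has slice rank at most $r$ exactly when it lies in the kernel of some $\Pi=\Pi_1\otimes\cdots\otimes\Pi_n$, where the $\Pi_i$ are projectors whose coranks sum to at most $r$. Take such a $\Pi$ for $\chi$, and write $\Pi=\Pi_S\otimes\Pi_{S^c}$. Then
$$\|(I-\Pi_S)x\|^2\le\sum_{i\in S}\|(I-\Pi_i)x\|^2\le r\,\mathrm{bias}(x)^2.$$
Because $\Pi\chi=0$,
$$\Pi R_x\chi=-2\,\Pi_Sx\otimes\langle(I-\Pi_S)x\,|\,\Pi_{S^c}\chi\rangle_S.$$
The norm of the left side is the distance from $R_x\chi$ to the kernel of $\Pi$. This proves (8). ∎

*Proof of Theorem 1.11(1).* Add a purifying party whose dimension exceeds both $\dim\mathcal H$ and the sketch dimension $D$ used by the algorithm. For a property $\mathcal Q$ of mixed states, let $\mathcal P$ be the set of purifications of its members. This is an entanglement property on $n+1$ parties.

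By Uhlmann's theorem, $\mathrm{Dist}_{\mathcal P}(\psi)$ is the purified distance from the marginal of $\psi$ to $\mathcal Q$. So a tester for $\mathcal Q$ is a tester for $\mathcal P$.

Run the algorithm of Theorem 1.9, sketching the purifying party first. By (7), this needs only copies of the mixed state. Output the marginal of $\phi$ on the original parties. ∎

## 6 Lower bounds

### 6.1 Mixed states in trace distance

*Proof of Theorem 1.11(2).* Let $\mathsf A=\mathbb C^d\otimes\mathbb C^2$ and $\mathsf B=\mathbb C^2$. Let $\mathcal Q$ consist of the density matrices on $\mathsf{AB}$ whose marginal on $\mathsf B$ is pure.

If $\rho_{\mathsf B}$ has largest eigenvalue $1-t$, then projecting onto the top eigenvector gives a member of $\mathcal Q$ within trace distance $\sqrt t$ of $\rho$. The SWAP test on two copies of $\rho_{\mathsf B}$ rejects with probability at least $t/2$, and never rejects when $t=0$. So $O(1/\delta^2)$ copies suffice to test $\mathcal Q$.

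Let $\Phi=(|00\rangle+|11\rangle)/\sqrt2$, and consider
$$\rho_0=\frac{I}{4d},\qquad\rho_1=\frac{I_d}d\otimes|\Phi\rangle\langle\Phi|.$$
The state $\rho_0$ is at trace distance $1/2$ from $\frac{I}{2d}\otimes|0\rangle\langle0|\in\mathcal Q$.

We claim that $\rho_1$ is at trace distance at least $1/\sqrt2$ from $\mathcal Q$. After tracing out $\mathbb C^d$, a member of $\mathcal Q$ has the form $\sigma\otimes|b\rangle\langle b|$. By the $U\otimes\bar U$ symmetry of $\Phi$, we may take $|b\rangle=|0\rangle$. The projector onto $\sin\frac\pi8|00\rangle+\cos\frac\pi8|11\rangle$ accepts this state with probability at most $\sin^2\frac\pi8$, and accepts $\Phi$ with probability $\cos^2\frac\pi8$. The difference is $1/\sqrt2$.

Since $1/\sqrt2-1/2>1/5$, an $m$-copy estimator with error $1/10$ distinguishes the local unitary orbits of $\rho_0$ and $\rho_1$.

Purify the two states into orthogonal subspaces of a third party $\mathsf E$. The purifications can be written
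$$\psi_i=\tfrac1{\sqrt2}\big(v_{i0}\otimes|0\rangle_{\mathsf B}+v_{i1}\otimes|1\rangle_{\mathsf B}\big),\qquad i\in\{0,1\}.$$
The four vectors $v_{ic}\in\mathsf A\otimes\mathsf E$ are orthonormal. Each has $d$ or $2d$ equal Schmidt coefficients, and so has bias at most $d^{-1/2}$.

The unitary $\mathrm{Ex}(v_{00},v_{10})\,\mathrm{Ex}(v_{01},v_{11})$ maps $\psi_0$ to $\psi_1$. By Lemma 2.1 with $|S|=2$, we get $1/3\le4\pi m^2/\sqrt d$. Hence $m=\Omega(d^{1/4})$. ∎

### 6.2 The dependence on the number of parties

**Proposition 6.1.** For fixed $n\ge3$, the task in Theorem 1.6 requires $\Omega(\varepsilon^{-2n}/\log(1/\varepsilon))$ copies as $\varepsilon\to0$, for suitable local dimensions.

*Proof.* Give every party dimension $d=\lfloor1/(9\varepsilon^2)\rfloor$. A unit vector on two or more parties then has bias at least $d^{-1/2}\ge3\varepsilon$. So every unitary of cost less than $3\varepsilon$ is local. For small $\varepsilon$, two states whose local unitary orbits are at trace distance at least $1/2$ are therefore at reflection distance at least $3\varepsilon$.

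The local unitaries have a $\frac1{10}$-net in operator norm of size $2^{O(d^2)}$. A state within trace distance $1/2$ of an orbit has squared overlap at least $1/2$ with one of the corresponding $2^{O(d^2)}$ points of that orbit. A Haar random state has squared overlap at least $1/2$ with a given state with probability $2^{1-d^n}$. Since $n\ge3$, a greedy choice gives $2^{\Omega(d^n)}$ orbits at pairwise distance at least $1/2$.

Tomography to reflection distance $\varepsilon$ identifies which of these orbits contains the input. Each copy consists of $n\log_2d$ qubits, so the Holevo bound and Fano's inequality show that $\Omega(d^n/\log d)$ copies are needed. ∎

## References

[AFNS09] N. Alon, E. Fischer, I. Newman and A. Shapira. A combinatorial characterization of the testable graph properties: it's all about regularity. *SIAM J. Comput.*, 2009.

[BCLSV08] C. Borgs, J. Chayes, L. Lovász, V. Sós and K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.

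[BHN26] Z. Bao, J. Helsen and T. Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979.

[BM26] M. Bernasconi and G. Malavolta. Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637.

[CWZ24] K. Chen, Q. Wang and Z. Zhang. Local test for unitarily invariant properties of bipartite quantum states. arXiv:2404.04599.

[DS14] A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

[FF06] E. Fischer and L. Fortnow. Tolerant versus intolerant testing for Boolean properties. *Theory of Computing*, 2006.

[FK99] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[FN07] E. Fischer and I. Newman. Testing versus estimation of graph properties. *SIAM J. Comput.*, 2007.

[GKR18] B. Ghazi, P. Kamath and P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. *CCC*, 2018.

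[GKS23] L. Gishboliner, N. Kushnir and A. Shapira. Testing versus estimation of graph properties, revisited. *RANDOM*, 2023.

[Hay98] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A*, 1998.

[HM13] A. Harrow and A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM*, 2013.

[Jon26] C. Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180.

[JRW94] R. Jozsa, D. Robb and W. Wootters. Lower bound for accessible information in quantum mechanics. *Phys. Rev. A*, 1994.

[Kan12] D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. *FOCS*, 2012.

[KLLOY17] S. Kimmel, C. Lin, G. Low, M. Ozols and T. Yoder. Hamiltonian simulation with optimal sample complexity. *npj Quantum Information*, 2017.

[LL24] B. Lovitz and A. Lowe. Nearly tight bounds for testing tree tensor network states. arXiv:2410.21417.

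[LMR14] S. Lloyd, M. Mohseni and P. Rebentrost. Quantum principal component analysis. *Nature Physics*, 2014.

[LS10] L. Lovász and B. Szegedy. Testing properties of graphs and functions. *Israel J. Math.*, 2010.

[LT26] A. Lowe and X. Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592.

[OW15] R. O'Donnell and J. Wright. Quantum spectrum testing. *STOC*, 2015.

[STT57] K. Shimoda, H. Takahasi and C. Townes. Fluctuations in amplification of quanta with application to maser amplifiers. *J. Phys. Soc. Japan*, 1957.

[SW22] M. Soleimanifar and J. Wright. Testing matrix product states. *SODA*, 2022.

[TWZ25] E. Tang, J. Wright and M. Zhandry. Conjugate queries can help. arXiv:2510.07622.
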